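\documentclass[journal,12pt,draftcls,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\GL}{\mathrm{GL}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\gen}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{An Almost Commuting Model for Finite Information Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The common information of two information elements accounts only for their perfect correlations. If no other correlation is left anywhere in an information lattice, then the lattice is modular, and common information obeys the supermodularity law that Li and Chong showed to be false in general. In this paper we ask how much of this survives when the leftover maximal correlation is at most $\epsilon$. Qualitatively, we show that for every $\epsilon>0$ every finite lattice is isomorphic to such an $\epsilon$-commuting information lattice. The reason is that the block-diagonal subgroups of $\GL_N(\F_q)$ defined by any two partitions of the coordinates leave correlation at most $9/\sqrt q$, independently of $N$. Quantitatively, we show that the entropies can also be made to approximate the log-indices of any family of subgroups of a finite abelian group that turns joins into intersections. As an application, we determine for every $\epsilon>0$ all continuous laws for the common information of $n$ elements of an $\epsilon$-commuting lattice, and all continuous laws for the joint and common information of three such elements. In both cases the bound on correlation adds no law.
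\end{abstract}

\section{Introduction}
Shannon~\cite{Shannon53} proposed that pieces of information form a lattice, with joint information as the join and common information as the meet. Li and Chong~\cite{LiChong} matched these information lattices with lattices of subgroups and, extending~\cite{ChanYeung}, matched entropies with log-indices. They found the meet to be badly behaved. Information lattices are as general as finite lattices, and the natural dual of the submodularity law is false. In this paper we examine an obvious explanation for this behavior, namely that the meet overlooks strong but imperfect correlations.

We begin by making the explanation precise.

\subsection{The Correlation Left Over by Common Information}
Let $X$ be a fair bit, and let $Y$ be a copy of $X$ that is flipped with a small probability $\delta>0$. The two bits nearly always agree, yet their common information is trivial. Conditioning on it leaves their correlation $1-2\delta$ untouched. One would not expect a good theory of the meet for such pairs. One might expect it for pairs that are nearly uncorrelated once their common information is known.

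Throughout, probability spaces are finite, every sample point has positive probability, and logarithms are to base two. An \emph{information element} is a partition of the sample space, and $a\le b$ means that $b$ is finer than $a$. The join $a\vee b$ is the coarsest common refinement. The meet $a\wedge b$ is the finest common coarsening, which is the common information of G\'acs and K\"orner~\cite{GacsKorner}. An \emph{information lattice} is a set of information elements closed under both operations. As in~\cite{LiChong}, $m^\alpha$ denotes the join and $m_\alpha$ the meet of the elements $m_i$, $i\in\alpha$.

Let $E_a$ denote conditional expectation given $a$, an orthogonal projection on the $L^2$ space of the sample space.

\begin{definition}
The \emph{residual correlation} of $a$ and $b$ is the operator norm
\[
\rho(a,b)=\norm{E_aE_b-E_{a\wedge b}}.
\]
An information lattice is \emph{$\epsilon$-commuting} if $\rho(a,b)\le\epsilon$ for all of its elements $a,b$.
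\end{definition}

Equivalently, we condition on a part of $a\wedge b$, take the maximal correlation between a function of $a$ and a function of $b$, and then take the worst part. Always $\rho(a,b)<1$; see~\cite{Witsenhausen}.

\subsubsection{The Commuting Case}
When $\epsilon=0$, the bad behavior disappears.

\begin{proposition}\label{prop:zero}
A $0$-commuting information lattice is modular, and any three of its elements satisfy
\begin{equation}\label{eq:super}
H(m_{12})+H(m_{23})\le H(m_{123})+H(m_2).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Any $a$ and $b$ are conditionally independent given $a\wedge b$, so $H(a)+H(b)=H(a\vee b)+H(a\wedge b)$. Since $H$ is strictly increasing, this rules out a pentagon sublattice. For~\eqref{eq:super}, take $a=m_{12}$ and $b=m_{23}$, and use $a\vee b\le m_2$.
\end{IEEEproof}

Inequality~\eqref{eq:super} is the supermodularity law conjectured and refuted in~\cite{LiChong}.

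\subsection{Does Weak Correlation Restore Any Law?}
It is natural to ask whether a small $\epsilon>0$ restricts the shape of the lattice, and whether it gives~\eqref{eq:super} up to a small relative error. We answer both questions in the negative. For every $\epsilon>0$, every finite lattice is isomorphic to an $\epsilon$-commuting information lattice (Theorem~\ref{thm:general}). The common informations $m_\alpha$ in such lattices obey no continuous law beyond nonnegativity and monotonicity (Theorem~\ref{thm:common}).

Both answers come from changing the groups in the model of Li and Chong. They assign to a partition the permutations that preserve each part. We assign to it the invertible \emph{matrices} that preserve the span of each part. The lattice stays the same, while all residual correlations become small. A semidirect product then lets us prescribe the entropies, within the range attainable by abelian groups (Theorem~\ref{thm:approx}).

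\subsection{Earlier Work}
Pudl\'ak and T\r{u}ma~\cite{PudlakTuma} proved that every finite lattice embeds in the lattice of partitions of a finite set. We use their theorem, and Theorem~\ref{thm:general} adds to it a bound on correlation. The exactly commuting case is classical. J\'onsson~\cite{Jonsson} showed that lattices of commuting equivalence relations satisfy the Arguesian identity, and Yan~\cite{Yan} studied commuting $\sigma$-algebras. Hammer et al.~\cite{Hammer} derived Ingleton's inequality from the equality of common and mutual information. More recently, Matveev and Romashchenko~\cite{MatveevRomashchenko} derived it, up to a logarithmic error, from a strong spectral condition on one pair of variables. Harremo\"es~\cite{Harremoes} studied entropy functions on general lattices of functional dependencies, where the meet need not be common information.

For subgroups, residual correlation is the cosine of the angle used in work on Kazhdan's property (T)~\cite{DymaraJanuszkiewicz,ErshovJaikin,Kassabov}. For Boolean lattices, being $\epsilon$-commuting is a form of high-dimensional spectral expansion. The closest earlier construction that we know is that of Kaufman and Oppenheim~\cite{KaufmanOppenheim}, who built such expanders from cosets of groups of elementary matrices. We treat arbitrary finite lattices and prescribe the entropies. Our dimension-free estimate adapts the proof of the detectability lemma by Anshu, Arad, and Vidick~\cite{AAV}. Other borrowed steps are credited where they occur.

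\subsection{Organization}
Section~\ref{sec:models} translates residual correlation into the language of subgroups. Section~\ref{sec:iso} contains the isomorphism theorems, and Section~\ref{sec:approx} the approximation theorem. In Section~\ref{sec:laws} we apply them to the laws of common and joint information. Section~\ref{sec:discussion} discusses what remains open. The two longer proofs are in the appendices.

\section{Subgroup Models}\label{sec:models}
\subsection{Coset-Partitions}
Let $L$ be a finite lattice with least element $\hat0$ and greatest element $\hat1$.

\begin{definition}
A \emph{subgroup model} of $L$ is an injective assignment $a\mapsto G_a$ of subgroups of a finite group $G=G_{\hat0}$ such that
\[
G_{a\vee b}=G_a\cap G_b\quad\text{and}\quad G_{a\wedge b}=\gen{G_a,G_b}.
\]
\end{definition}

Give $G$ the uniform distribution. By~\cite[Theorem~1]{LiChong}, the partitions of $G$ into right cosets of the subgroups $G_a$ form an information lattice isomorphic to $L$. The element corresponding to $a$ has entropy $\log[G:G_a]$.

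\subsection{Residual Correlation of Subgroups}
Let $G$ act on $L^2(G)$ by left translation. For a subgroup $A$, let $P_A$ be the average of the elements of $A$ as operators. This is the projection onto the $A$-invariant functions, and so it is conditional expectation given the right coset of $A$. The residual correlation of two coset-partitions is therefore
\[
\rho(A,B)=\norm{P_AP_B-P_{\gen{A,B}}}.
\]
Every irreducible representation occurs in the regular one. Hence this number does not depend on the ambient group, and it bounds the norm of the same expression in any unitary representation. We call a subgroup model \emph{$\epsilon$-commuting} if its information lattice is.

The following is a case of the tensorization of maximal correlation~\cite{Witsenhausen}.

\begin{proposition}\label{prop:product}
The direct product of two $\epsilon$-commuting subgroup models of $L$ is an $\epsilon$-commuting subgroup model of $L$.
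\end{proposition}

\begin{IEEEproof}
Intersections and generated subgroups are computed factor by factor. In one factor write $P_AP_B=P+D$, where $P=P_{\gen{A,B}}$ and $PD=DP=0$. Write $P'+D'$ likewise in the other. The operators $D\otimes P'$, $P\otimes D'$, and $D\otimes D'$ act on mutually orthogonal subspaces, and each has norm at most $\epsilon$.
\end{IEEEproof}

\subsection{Permutation Groups Do Not Reduce Correlation}
In~\cite{LiChong}, a sample space with rational probabilities is first dilated to a uniform one. A partition $a$ is then sent to the group $S_a$ of permutations that preserve each of its parts. On functions on the dilated space, averaging over $S_a$ is exactly $E_a$. Consequently $\rho(S_a,S_b)\ge\rho(a,b)$, however far the space is dilated.

\section{Isomorphisms with Almost Commuting Lattices}\label{sec:iso}
\subsection{Isomorphism Theorem for Partition Lattices}
Let $R$ be a finite commutative local ring whose residue field has $q$ elements. The case $R=\F_q$ suffices for this section; other rings are needed in Section~\ref{sec:approx}. For a partition $a$ of a finite set $\Omega$, define the block-diagonal group
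\[
K_a=\prod_{C\in a}\GL(R^C)\le\GL(R^\Omega).
\]

\begin{theorem}\label{thm:special}
The assignment $a\mapsto K_a$ is a subgroup model of the lattice of all information elements on $\Omega$. For all $a$ and $b$,
\[
\rho(K_a,K_b)\le 9/\sqrt q.
\]
\end{theorem}

The bound does not depend on $\Omega$. In particular, it does not depend on how many alternating steps through parts of $a$ and $b$ are needed to cross a part of $a\wedge b$. To prove it, we generate $K_{a\wedge b}$ by small subgroups of $K_a$ and $K_b$. The projection of each small subgroup commutes with all but four of the others, and almost commutes with those four. We then show that errors do not accumulate in a product of such projections. The details are in Appendix~\ref{app:special}.

\subsection{Isomorphism Theorem for Arbitrary Finite Lattices}
\begin{theorem}\label{thm:general}
For every finite lattice $L$ there is an $N$ such that, for every prime power $q$, the lattice $L$ has a $(9/\sqrt q)$-commuting subgroup model inside $\GL_N(\F_q)$. In particular, for every $\epsilon>0$, $L$ is isomorphic to an $\epsilon$-commuting information lattice.
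\end{theorem}

\begin{IEEEproof}
Our order on partitions is the reverse of the usual one. Applied to the dual of $L$, the theorem of Pudl\'ak and T\r{u}ma thus embeds $L$ among the information elements on some set of $N$ points. Restrict the model of Theorem~\ref{thm:special} to the image.
\end{IEEEproof}

\subsection{Sharpness}
The order $q^{-1/2}$ in Theorem~\ref{thm:special} cannot be improved. Take $R=\F_q$, $a=12|3$, and $b=1|23$, and let $\GL_3(\F_q)$ act on the projective plane. The indicator of the point $\gen{e_3}$ is $K_a$-invariant, and the indicator of the line $\gen{e_2,e_3}$ is $K_b$-invariant. Their correlation is $\sqrt q/(q+1)$.

For fixed $L$, Theorem~\ref{thm:general} makes the correlations decay like a negative power of $|G|$. If $L$ is not modular, no faster type of decay is possible, by Proposition~\ref{prop:zero} and the next observation.

\begin{proposition}\label{prop:lower}
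If $A,B\le G$ and $\rho(A,B)\neq0$, then $\rho(A,B)>1/|G|$.
\end{proposition}

\begin{IEEEproof}
We may assume $G=\gen{A,B}$. Put $k=[G:A]$. The operator $P_AP_B-P_G$ has rank at most $k-1$, and the squares of its singular values sum to
\[
\operatorname{tr}(P_AP_B)-1=|G|/|AB|-1.
\]
If this is not zero, then $AB$ is a union of at most $k-1$ cosets of $A$, and the sum is at least $1/(k-1)$. Hence $\rho(A,B)\ge1/(k-1)$.
\end{IEEEproof}

\section{An Approximation Theorem with Small Correlations}\label{sec:approx}
We now turn from the shape of the lattice to its entropies.

\subsection{Log-Indices of Block-Diagonal Groups}
Suppose that a sample space has been dilated to $N$ equiprobable points. Since $\log_q|\GL_N(\F_q)|=N^2+O(1)$, we have
\[
\frac{\log_q[\GL_N(\F_q):K_a]}{N^2}\longrightarrow 1-\sum_{C\in a}\Pr(C)^2\qquad(N\to\infty).
\]
So the groups $K_a$ measure quadratic entropy, as do the flags counted by Vigneaux~\cite{Vigneaux}. To reach a wider class of entropy vectors, we let these groups act on a module.

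\subsection{Approximation of Abelian Profiles}
\begin{definition}
A function $h$ on $L$ is an \emph{abelian profile} if there are a finite abelian group $U$ and subgroups $U_a$, $a\in L$, such that
\[
U_{\hat0}=U,\qquad U_{a\vee b}=U_a\cap U_b,\qquad h(a)=\log[U:U_a].
\]
\end{definition}

The subgroups $U_a$ need not be distinct, and $U_a+U_b$ may be much smaller than $U_{a\wedge b}$. Thus they are in general far from being a subgroup model of $L$. The next theorem repairs all the meets at once.

\begin{theorem}\label{thm:approx}
Let $h$ be an abelian profile on a finite lattice $L$. There is a constant $\kappa$ such that, for all integers $d,\ell\ge1$, the lattice $L$ has a $(10\cdot2^{-d/2})$-commuting subgroup model with $\log|G|\le\kappa d\ell^2$ and
\[
\left|\frac{\log[G:G_a]}{d\ell^2}-h(a)\right|\le\frac{\kappa}{\ell}\qquad\text{for all }a\in L.
\]
\end{theorem}

The parameter $d$ controls the correlations and $\ell$ controls the accuracy, independently of each other. At any fixed accuracy, the correlations again decay like a negative power of $|G|$.

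The groups are semidirect products $W_a\rtimes K_a$. Most of $W_a$ consists of copies of $U_a$, and these determine the index. A few further coordinates hold generators that would otherwise be missing. They add little to the index, but a random element of $K_a$ spreads them over a whole part of $a$. The proof is in Appendix~\ref{app:approx}.

For comparison with earlier work, take $L$ to be the Boolean lattice on $n$ atoms and $h(a)=1$ for all $a\ne\hat0$. For fixed $n$ and $d$, the cosets form an $n$-partite spectral high-dimensional expander with $V$ vertices and degree $2^{O(\sqrt{\log V})}$. In this special case bounded degree is already known~\cite{KaufmanOppenheim}. What Theorem~\ref{thm:approx} adds is the free choice of $L$ and of the abelian profile.

We can remove the normalization by allowing nonuniform distributions.

\begin{proposition}\label{prop:scale}
Let $h$ be an abelian profile on $L$, and let $t,\epsilon>0$. Then $th$ is a limit of entropy vectors of $\epsilon$-commuting information lattices isomorphic to $L$.
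\end{proposition}

\begin{IEEEproof}
Fix $d$ with $10\cdot2^{-d/2}\le\epsilon$. For large $\ell$, put $\lambda=t/(d\ell^2)$ and take the model of Theorem~\ref{thm:approx}. Give $G$ total probability $\lambda$, and add a point of probability $1-\lambda$ that is a part by itself in every partition. The lattice and its residual correlations are unchanged. The entropy of $a$ becomes
\[
\lambda\log[G:G_a]-\lambda\log\lambda-(1-\lambda)\log(1-\lambda),
\]
which tends to $th(a)$ as $\ell\to\infty$.
\end{IEEEproof}

\section{Continuous Laws of Almost Commuting Information Elements}\label{sec:laws}
We call $m_1,\dots,m_n$ \emph{$\epsilon$-commuting} if the whole lattice that they generate is $\epsilon$-commuting. In this section $\alpha$ and $\beta$ range over the nonempty subsets of $[n]=\{1,\dots,n\}$.

\begin{proposition}\label{prop:subspaces}
Let $V_\alpha$ be subspaces of a finite-dimensional space $V$ over $\F_2$, with $V_\alpha\supseteq V_\beta$ whenever $\alpha\subseteq\beta$. For all $t,\epsilon>0$, there are $\epsilon$-commuting $m_1,\dots,m_n$ whose entropies $H(m_\alpha)$ and $H(m^\alpha)$ are, simultaneously for all $\alpha$, arbitrarily close to
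\[
t\dim V_\alpha\qquad\text{and}\qquad t\dim\sum_{i\in\alpha}V_{\{i\}},
\]
respectively.
\end{proposition}

\begin{IEEEproof}
Let $L$ consist of the upward-closed families of nonempty subsets of $[n]$, with union as join and intersection as meet. For $a\in L$, let $U_a\le V^*$ be the annihilator of $\sum_{\beta\in a}V_\beta$. This gives the abelian profile $h(a)=\dim\sum_{\beta\in a}V_\beta$. Put $m_i=\{\beta:i\in\beta\}$. Then $m_\alpha=\{\beta:\beta\supseteq\alpha\}$ and $m^\alpha=\{\beta:\beta\cap\alpha\ne\emptyset\}$, and $h$ takes the two stated dimensions on these elements. Apply Proposition~\ref{prop:scale}.
\end{IEEEproof}

\subsection{All Laws for Common Information}
\begin{theorem}\label{thm:common}
Let $\epsilon>0$, and let $f:\mathbb{R}^{2^n-1}\to\mathbb{R}$ be continuous. The law $f\bigl((H(m_\alpha))_\alpha\bigr)\ge0$ holds for all $\epsilon$-commuting $m_1,\dots,m_n$ if and only if $f(v)\ge0$ for every $v$ with
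\[
v_\alpha\ge v_\beta\ge0\quad\text{whenever }\alpha\subseteq\beta.
\]
\end{theorem}

\begin{IEEEproof}
Every vector $(H(m_\alpha))_\alpha$ lies in this cone. Conversely, given an integer vector $v$ in the cone, let $V_\alpha$ be the span of the first $v_\alpha$ vectors of a fixed basis. By Proposition~\ref{prop:subspaces}, each positive multiple of $v$ is a limit of vectors of $\epsilon$-commuting families. These multiples are dense in the cone.
\end{IEEEproof}

For example, $H(m_2)$, $H(m_{12})$, and $H(m_{23})$ can all be close to $1$ while $H(m_{123})$ is close to $0$. So~\eqref{eq:super} holds at $\epsilon=0$, but at every $\epsilon>0$ it fails by nearly the full amount that monotonicity allows.

\subsection{All Laws for the Joint and Common Information of Three Elements}
For three elements, the entropy vector considered in~\cite{LiChong} has eleven coordinates: the seven joint entropies $h_\alpha=H(m^\alpha)$, and the four common entropies $w_\alpha=H(m_\alpha)$ with $|\alpha|\ge2$.

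\begin{theorem}\label{thm:three}
Let $\epsilon>0$. The closure of the set of vectors $(h,w)$ of $\epsilon$-commuting triples is the cone defined by the polymatroid axioms for $h$ together with
\begin{equation}\label{eq:three}
0\le w_{123}\le w_{ij}\le h_i+h_j-h_{ij}\qquad(i\ne j).
\end{equation}
Hence a continuous law in these coordinates holds for all $\epsilon$-commuting triples if and only if it holds for all triples.
\end{theorem}

\begin{IEEEproof}
Every triple satisfies these conditions, the last being the bound of G\'acs and K\"orner~\cite{GacsKorner}. For the converse, it suffices to treat a rational point of the cone.

Put $r_\alpha=h_\alpha-w_{123}$ and $r_\emptyset=0$. The only elemental polymatroid inequalities affected by this subtraction are $r_i+r_j\ge r_{ij}$, and they follow from~\eqref{eq:three}. So $r$ is a polymatroid. The cone of polymatroids on three elements is generated by the seven matroids of rank one and the uniform matroid of rank two~\cite{Hammer}, all of which are representable over $\F_2$. After scaling the point by a positive integer, we may thus assume that it is integral and that $r$ is the rank function of subspaces $V_1,V_2,V_3$ over $\F_2$.

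Now $\dim(V_i\cap V_j)=h_i+h_j-h_{ij}-w_{123}$. By~\eqref{eq:three}, we can choose $V_{ij}\subseteq V_i\cap V_j$ of dimension $w_{ij}-w_{123}$. Put $V_{123}=0$, add one common direct summand of dimension $w_{123}$ to all seven subspaces, and apply Proposition~\ref{prop:subspaces}.
\end{IEEEproof}

\subsection{Ingleton's Inequality Is Not Restored}\label{sec:ingleton}
Both abelian profiles and $0$-commuting lattices satisfy Ingleton's inequality
\[
I(m_1;m_2)\le I(m_1;m_2|m_3)+I(m_1;m_2|m_4)+I(m_3;m_4),
\]
by the common information argument of~\cite{Hammer}. This law too fails at every $\epsilon>0$. We use a discrete analogue of the known Gaussian violations~\cite{Lnenicka}. Let $m_1,\dots,m_4$ be the coordinates on $\{\pm1\}^4$ under the distribution
\[
\tfrac1{16}\bigl(1+t(x_1+x_2)(x_3+x_4)+t^2x_1x_2\bigr),
\]
with $t>0$ small. The support is full, so the generated lattice consists of the coordinate partitions. Its residual correlations are continuous in $t$ and vanish at $t=0$.

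For $k=3,4$, the marginal of $(x_1,x_2,x_k)$ is $\frac18(1+tx_1x_k)(1+tx_2x_k)$. The marginal of $(x_3,x_4)$ is uniform. So the right side of the inequality is zero. The left side is positive, since $x_1$ and $x_2$ have covariance $t^2$.

\section{Discussion}\label{sec:discussion}
The irregularity of common information found by Li and Chong does not depend on strong correlations that the meet overlooks. Every finite lattice, and approximately every monotone pattern of common entropies, already occurs when all such correlations are weak.

The choice of maximal correlation as the measure of dependence matters. In a subgroup model,
\[
I(a;b\mid a\wedge b)=\log\bigl(|G_{a\wedge b}|/|G_aG_b|\bigr).
\]
A pentagon gives subgroups $A<A'$ and $B$ with $A\cap B=A'\cap B$ and $\gen{A,B}=\gen{A',B}$, so that $|\gen{A,B}|\ge|A'B|\ge2|AB|$. Every subgroup model of a nonmodular lattice therefore has a pair with at least one bit of conditional mutual information, although no function of one member need be noticeably correlated with a function of the other.

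We have not determined all entropy vectors of $\epsilon$-commuting lattices. Theorem~\ref{thm:approx} is limited to abelian profiles. Section~\ref{sec:ingleton} shows that other vectors occur for each $\epsilon>0$, but the violation there tends to zero with $\epsilon$. We do not know whether Ingleton's inequality can fail by a fixed fraction of the joint entropy as $\epsilon\to0$.

\appendices
\section{Proof of Theorem~\ref{thm:special}}\label{app:special}
We first bound a product of projections. For orthogonal projections $Q_s$ and $Q_t$, write $Q_s\wedge Q_t$ for the projection onto the intersection of their ranges.

\begin{proposition}\label{prop:projections}
Let $Q_1,\dots,Q_r$ be orthogonal projections on a finite-dimensional Hilbert space, and let $Q$ project onto the intersection of all their ranges. Suppose that each $Q_s$ commutes with all but at most four of the others, and that $\norm{Q_sQ_t-Q_s\wedge Q_t}\le\eta$ for all $s,t$. Then
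\[
\norm{Q_r\cdots Q_1-Q}\le9\eta.
\]
\end{proposition}

The spectral gap estimate in the proof is that of~\cite{FNW}. The rest follows~\cite{AAV}, except that we also use the smallness of the commutators.

\begin{IEEEproof}
The operator equals $Q_r\cdots Q_1(I-Q)$ and has norm at most $1$. So we may assume $\eta\le1/9$. Put $F_s=I-Q_s$ and $\theta=\eta\sqrt{1+\eta}$. We claim that
\begin{align}
F_sF_t+F_tF_s&\succeq-\eta(F_s+F_t),\label{eq:anti}\\
\norm{[Q_s,Q_t]v}^2&\le\theta^2\bigl(\norm{F_sv}^2+\norm{F_tv}^2\bigr).\label{eq:comm}
\end{align}
By Jordan's lemma, the space is an orthogonal sum of lines and planes that are invariant and irreducible under the pair $Q_s,Q_t$. It suffices to check both claims on each summand. On a line they are trivial. On a plane, $Q_s$ and $Q_t$ project onto distinct lines whose angle has cosine $\gamma\le\eta$, and $F_s+F_t$ has eigenvalues $1\pm\gamma$. The left side of~\eqref{eq:anti} is $(F_s+F_t)^2-(F_s+F_t)$, which gives the first claim. On the plane we also have
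\[
\norm{[Q_s,Q_t]}^2=\gamma^2(1-\gamma^2),\qquad (1-\gamma)\norm v^2\le\norm{F_sv}^2+\norm{F_tv}^2,
\]
which gives the second.

Let $\Delta=\sum_sF_s$. For commuting pairs $F_sF_t\succeq0$, so~\eqref{eq:anti} yields $\Delta^2\succeq(1-4\eta)\Delta$. The kernel of $\Delta$ is the range of $Q$. Hence
\begin{equation}\label{eq:gap}
(1-4\eta)\norm v^2\le\sum_s\norm{F_sv}^2\qquad\text{whenever }Qv=0.
\end{equation}

Take a unit vector $v_0$ with $Qv_0=0$. Put $v_t=Q_tv_{t-1}$ and $\delta_t=\norm{F_tv_{t-1}}$. Then $Qv_r=0$. Since $\delta_t^2=\norm{v_{t-1}}^2-\norm{v_t}^2$, we also have $\sum_t\delta_t^2\le1$.

Fix $s$, and let $\mathcal N(s)$ be the set of $t$ for which $Q_t$ does not commute with $Q_s$. We have $F_sv_s=0$ and, for $t>s$,
\[
F_sv_t=Q_tF_sv_{t-1}-[Q_s,Q_t]v_{t-1}.
\]
If $t\notin\mathcal N(s)$, this gives $\norm{F_sv_t}\le\norm{F_sv_{t-1}}$. If $t\in\mathcal N(s)$, then~\eqref{eq:comm} gives $\norm{F_sv_t}\le(1+\theta)\norm{F_sv_{t-1}}+\theta\delta_t$. The second case occurs at most four times, so
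\[
\norm{F_sv_r}\le\theta(1+\theta)^3\sum_{t\in\mathcal N(s)}\delta_t.
\]
Each $t$ lies in at most four of the sets $\mathcal N(s)$. By the Cauchy--Schwarz inequality, $\sum_s\norm{F_sv_r}^2\le16\theta^2(1+\theta)^6$. With~\eqref{eq:gap} and $\eta\le1/9$, we obtain
\[
\norm{v_r}\le\frac{4\theta(1+\theta)^3}{\sqrt{1-4\eta}}\le4\cdot1.06\,\eta\cdot1.4\cdot1.35\le9\eta,
\]
as required.
\end{IEEEproof}

The theorem now follows in three steps.

\emph{Step 1: the lattice operations.} The group $K_a$ consists of the invertible matrices whose $(i,j)$ entry is zero whenever $i$ and $j$ lie in different parts of $a$. Hence $K_a\cap K_b=K_{a\vee b}$.

Let $T$ be the group of invertible diagonal matrices. For $i\ne j$, let $X_{ij}$ be the group of matrices $x_{ij}(u)=I+ue_{ij}$, $u\in R$. We have $X_{ij}\le K_a$ exactly when $i$ and $j$ share a part of $a$, so the assignment is injective. For distinct $i,j,k$,
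\begin{equation}\label{eq:steinberg}
x_{ij}(u)\,x_{jk}(v)\,x_{ij}(u)^{-1}=x_{ik}(uv)\,x_{jk}(v).
\end{equation}
Over a local ring, every column of an invertible matrix contains a unit. Gaussian elimination therefore shows that each $K_a$ is generated by $T$ and the groups $X_{ij}$ that it contains.

In every part of $a$ and every part of $b$ with at least two points, choose a directed cycle through all the points. Let $\mathcal D$ be the set of arcs of these cycles. If $\mathcal D$ is empty, then $a=b$ and there is nothing to prove. Two distinct points in one part of $a\wedge b$ are joined by a simple directed path in $\mathcal D$. Applying~\eqref{eq:steinberg} along such paths, we see that the groups $TX_{ij}$, $(i,j)\in\mathcal D$, generate $K_{a\wedge b}$. Each of them lies in $K_a$ or in $K_b$. Thus $\gen{K_a,K_b}=K_{a\wedge b}$.

\emph{Step 2: pairs of arcs.} Since $T$ normalizes $X_{ij}$, we can put
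\[
Q_{ij}=P_{TX_{ij}}=P_TP_{X_{ij}}=P_{X_{ij}}P_T.
\]
The groups $X_{ij}$ and $X_{kl}$ commute unless $k=j$ or $l=i$. Every point has in-degree and out-degree at most two in $\mathcal D$. So each $Q_{ij}$, $(i,j)\in\mathcal D$, commutes with all but at most four of the others. The exceptional pairs are of two kinds.

Consider first arcs $(i,j)$ and $(j,k)$ with $i\ne k$. We use the standard estimate for the Heisenberg group $N=\gen{X_{ij},X_{jk}}$; compare~\cite{ErshovJaikin}. Decompose the space according to the characters $\chi$ of the central subgroup $X_{ik}\cong(R,+)$ of $N$. Where $\chi$ is trivial, $X_{ij}$ and $X_{jk}$ act as commuting groups, and $P_{X_{ij}}P_{X_{jk}}=P_N$. Where $\chi$ is nontrivial, $P_N=0$, and~\eqref{eq:steinberg} gives
\[
P_{X_{ij}}x_{jk}(v)P_{X_{ij}}=\chi(uv)\,P_{X_{ij}}x_{jk}(v)P_{X_{ij}}\qquad\text{for all }u\in R.
\]
This operator therefore vanishes when $v$ is a unit. The nonunits form a fraction $1/q$ of $R$, so on this component
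\[
\norm{P_{X_{ij}}P_{X_{jk}}}^2=\norm{P_{X_{ij}}P_{X_{jk}}P_{X_{ij}}}\le1/q.
\]
Hence $\norm{P_{X_{ij}}P_{X_{jk}}-P_N}\le q^{-1/2}$ on the whole space. Multiplying by $P_T$ gives $\norm{Q_{ij}Q_{jk}-P_{TN}}\le q^{-1/2}$, and $P_{TN}=Q_{ij}\wedge Q_{jk}$.

Consider next opposite arcs. The group $S=\gen{T,X_{ij},X_{ji}}$ is the product of $\GL(R^{\{i,j\}})$ with the diagonal group on the other coordinates. The operator $Q_{ji}Q_{ij}$ is the average over the set $X_{ji}TX_{ij}$. This set consists of the elements of $S$ whose $(i,i)$ entry is a unit, and these form a fraction $q/(q+1)$ of $S$. Comparing the two uniform distributions in $\ell^1$, we get
\[
\norm{Q_{ji}Q_{ij}-P_S}\le2/(q+1)\le q^{-1/2}.
\]
Taking adjoints covers the reverse order in both cases.

\emph{Step 3: conclusion.} Let $\Pi_a$ be the product, in any order, of the $Q_{ij}$ over the arcs coming from $a$. Let $\Pi_b$ be the product over the remaining arcs of $\mathcal D$. By Steps 1 and 2 and Proposition~\ref{prop:projections},
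\[
\norm{\Pi_a\Pi_b-P_{K_{a\wedge b}}}\le9/\sqrt q.
\]
Since $P_{K_a}\Pi_a=P_{K_a}$ and $\Pi_bP_{K_b}=P_{K_b}$, we have
\[
P_{K_a}P_{K_b}-P_{K_{a\wedge b}}=P_{K_a}\bigl(\Pi_a\Pi_b-P_{K_{a\wedge b}}\bigr)P_{K_b},
\]
and the theorem follows.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
We may assume $|L|\ge2$. Each $U_a$ is the product of its Sylow subgroups, and log-indices add over direct products. By Proposition~\ref{prop:product}, we may thus assume that $p^kU=0$ for some prime $p$ and some $k\ge1$.

Let $R$ be the quotient of the polynomial ring over $\mathbb Z/p^k$ by a monic polynomial of degree $d$ that is irreducible modulo $p$. This ring is local, its residue field has $q=p^d\ge2^d$ elements, and it is free of rank $d$ over $\mathbb Z/p^k$. Define the $R$-modules
\[
M=(U\otimes R)^\ell,\qquad M_a=(U_a\otimes R)^\ell.
\]
As groups they are $U^{d\ell}$ and $U_a^{d\ell}$. So $M_{a\vee b}=M_a\cap M_b$ and $\log[M:M_a]=d\ell\,h(a)$.

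\emph{Step 1: the set of coordinates.} By a \emph{representation} we mean an embedding of $L$ among the information elements on a finite set. We write $x\sim_ay$ when $x$ and $y$ share a part of the partition assigned to $a$. Thus $\sim_{a\vee b}$ is the intersection of $\sim_a$ and $\sim_b$, and $\sim_{a\wedge b}$ is the equivalence relation that they generate. By~\cite{PudlakTuma} there is a representation, say on a set $\Lambda$.

Two representations can be glued at a single point $w$, with each $\sim_a$ generated by its two given pieces. The relations within each piece are unchanged. For $x$ and $y$ in different pieces,
\begin{equation}\label{eq:glue}
x\sim_ay\iff x\sim_aw\text{ and }w\sim_ay.
\end{equation}
Intersections are preserved by~\eqref{eq:glue}, and generated relations are preserved by construction. So the result is again a representation.

Fix $c\ne\hat1$. For each $a\not\le c$, the set $\Lambda$ contains a pair of points that are $\sim_c$-equivalent but not $\sim_a$-equivalent. Take one copy of $\Lambda$ for each such $a$, and glue the copies in a chain, identifying the second point of each pair with the first point of the next. By~\eqref{eq:glue}, the two ends of the chain are $\sim_a$-equivalent exactly when $a\le c$.

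Glue two such chains end to end to form a \emph{leg}, with middle point $y_c$ and last point $z_c$. Glue the first points of all the legs, one for each $c\ne\hat1$, to a single point $o$. The resulting representation has three properties.
\begin{itemize}
\item[(i)] $o\sim_az_c$ if and only if $a\le c$.
\item[(ii)] If $x\sim_ao$ and $x\sim_bz_c$, then $a\le c$ or $b\le c$.
\item[(iii)] If $x\sim_az_c$ and $x\not\sim_ao$, then $x$ lies on the leg of $c$ and on no other leg.
\end{itemize}
Properties (i) and (iii) follow directly from~\eqref{eq:glue}. For (ii), regard the whole set as two pieces glued at $y_c$. If $x$ is in the piece containing $z_c$, then $y_c\sim_ao$, and so $a\le c$. Otherwise $y_c\sim_bz_c$, and so $b\le c$.

Finally, dilate $o$ into $\ell$ points that are equivalent under every $\sim_a$. This is still a representation, and (i)--(iii) still hold. Its underlying set $\Omega$ has $\ell+s$ points, where $s$ depends only on $L$. Let $K_a\le\GL(R^\Omega)$, $a\in L$, be the groups of Theorem~\ref{thm:special}.

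\emph{Step 2: the modules.} For $a\in L$ and $x\in\Omega$, put
\[
M_a(x)=\begin{cases}
M_a&\text{if }x\sim_ao,\\
M_c&\text{if }x\not\sim_ao\text{ and }x\sim_az_c,\\
0&\text{otherwise.}
\end{cases}
\]
This is well defined by (iii), and it depends only on the $\sim_a$-class of $x$. We claim that
\begin{equation}\label{eq:labels}
M_{a\vee b}(x)=M_a(x)\cap M_b(x).
\end{equation}
If the third case applies to $a$ or to $b$, it applies to $a\vee b$. If the first case applies to both, it applies to $a\vee b$. If the second applies to both, then by (iii) it does so with the same $c$, and it applies to $a\vee b$ with that $c$. In all these situations~\eqref{eq:labels} is clear.

Up to symmetry, it remains to consider $x\sim_ao$, $x\sim_bz_c$, and $x\not\sim_bo$. Here $b\not\le c$ by (i), so $a\le c$ by (ii). Then $x\sim_ao\sim_az_c$, and hence $x\sim_{a\vee b}z_c$, while $x\not\sim_{a\vee b}o$. Therefore $M_{a\vee b}(x)=M_c=M_a\cap M_c$. This proves~\eqref{eq:labels}.

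We also need the following property, for every $c\in L$.
\begin{itemize}
\item[(iv)] Every $\sim_c$-class contains a point $x$ with $M_{\hat1}(x)=M_c(x)$.
\end{itemize}
If the class contains $o$, take $x=z_c$ when $c\ne\hat1$, and $x=o$ when $c=\hat1$. If it contains some $z_{c'}$ but not $o$, take $x=z_{c'}$. Otherwise any point will do.

\emph{Step 3: the groups.} Let
\[
W_a=\bigoplus_{x\in\Omega}M_a(x)\le M^\Omega.
\]
The group $\GL(R^\Omega)$ acts on $M^\Omega$ by matrix multiplication. Since $M_a(x)$ is constant on each $\sim_a$-class, $K_a$ preserves $W_a$. Define
\[
G_a=W_a\rtimes K_a.
\]
By~\eqref{eq:labels} and Theorem~\ref{thm:special}, this assignment is injective and satisfies $G_{a\vee b}=G_a\cap G_b$.

Write $W=W_{\hat1}$. The group $K_c$ contains the permutation matrices that preserve the $\sim_c$-classes. By (iv), the $K_c$-translates of $W$ generate $W_c$, so $G_c=\gen{W,K_c}$ for every $c$. Consequently
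\[
\gen{G_a,G_b}=\gen{W,K_a,K_b}=G_{a\wedge b},
\]
and we have a subgroup model in $G=G_{\hat0}$.

\emph{Step 4: the correlations.} As is usual for expansion in semidirect products~\cite{ALW}, we reduce to the characters of the normal subgroup. Fix $a,b$ and put $c=a\wedge b$. We have
\[
P_{G_a}P_{G_b}-P_{G_c}=P_{G_a}\bigl(P_WP_{K_a}P_{K_b}P_W-P_{G_c}\bigr)P_{G_b}.
\]
Put $D=P_WP_{K_c}-P_{G_c}$, so that $DD^*=P_WP_{K_c}P_W-P_{G_c}$. Theorem~\ref{thm:special} gives
\begin{equation}\label{eq:split}
\rho(G_a,G_b)\le9/\sqrt q+\norm{DD^*}=9/\sqrt q+\norm{D^*D}.
\end{equation}
Let $\Sigma$ be the average of $P_{g\cdot W}$ over $g\in K_c$, where $g\cdot W=gWg^{-1}\le W_c$. Then
\[
D^*D=P_{K_c}P_WP_{K_c}-P_{G_c}=P_{K_c}(\Sigma-P_{W_c})P_{K_c}.
\]
The operator $\Sigma-P_{W_c}$ is diagonalized by the characters of the abelian group $W_c$. Its eigenvalue at the trivial character is zero. At a nontrivial character $\xi$, its eigenvalue is the probability that $\xi$ is trivial on $g\cdot W$ for a uniform $g\in K_c$.

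To bound this probability, choose a $\sim_c$-class $C$ such that $\xi$ is nontrivial on the summand of $W_c$ indexed by $C$. Choose $x\in C$ as in (iv), and put $Y=M_c(x)=M_{\hat1}(x)$. The summand is then $Y^C$. The set
\[
J=\bigl\{v\in R^C:\ \xi\bigl((v_yu)_{y\in C}\bigr)=1\text{ for all }u\in Y\bigr\}
\]
is an $R$-submodule of $R^C$. It is proper, because the elements $(v_yu)_{y\in C}$ generate $Y^C$. By Nakayama's lemma, its image in $\F_q^C$ is a proper subspace.

The group $W$ contains a copy of $Y$ in coordinate $x$. So if $\xi$ is trivial on $g\cdot W$, then the column $ge_x$ belongs to $J$. The image of this column in $\F_q^C$ is uniform among the nonzero vectors, so this event has probability at most $1/q$. Hence $\norm{D^*D}\le1/q$, and~\eqref{eq:split} gives
\[
\rho(G_a,G_b)\le10/\sqrt q\le10\cdot2^{-d/2}.
\]

\emph{Step 5: the indices.} We have
\[
\log[G:G_a]=\sum_{x\in\Omega}\log[M_{\hat0}(x):M_a(x)]+\log[K_{\hat0}:K_a].
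\]
The $\ell$ copies of $o$ contribute exactly $d\ell^2h(a)$. Each of the other $s$ points contributes between $0$ and $d\ell\log|U|$. Every $K_a$ contains the group $\GL_\ell(R)$ acting on the copies of $o$. Since $|\GL_N(R)|=|R|^{N^2}\prod_{i=1}^N(1-q^{-i})$, it follows that
\[
0\le\log[K_{\hat0}:K_a]\le(2\ell s+s^2)\log|R|=(2\ell s+s^2)\,dk\log p.
\]
Thus $\log[G:G_a]=d\ell^2h(a)+O(d\ell)$. Finally,
\[
\log|G|\le(\ell+s)\,d\ell\log|U|+(\ell+s)^2dk\log p=O(d\ell^2).
\]
The implied constants depend only on $L$ and $U$, which proves the theorem.\hfill$\blacksquare$

\end{document}
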